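# How Smooth Can the Prior Be? Limits of Σ-Optimality beyond Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Σ-optimality chooses nodes to label so as to reduce the sum of the entries of the predictive covariance. On a Gaussian random field (GRF), whose precision is the regularized graph Laplacian $L+\delta I$, greedy selection attains a $(1-1/e)$ fraction of the best risk reduction. Graph learning often uses other precisions $r(L)$, such as those of Matérn and diffusion kernels.

We determine which of these priors admit a comparable guarantee, assuming P ≠ NP. For a fixed positive nondecreasing $r$ that can be evaluated efficiently, the risk reduction on weighted graphs has a polynomial-time constant-factor approximation if and only if $r$ is within a constant factor of a concave function. For the Matérn precision $(L+\delta I)^s$ on $n$ nodes, with $\delta>0$, we find the optimal exponent of the approximation factor. For $1<s\le2$ the factor is $n^{1-1/s}$, even on unweighted graphs, and it is attained by running greedy Σ-optimality as if $s$ were 1. For $s>2$ the exponent jumps to 1 on weighted graphs, so no efficient algorithm improves polynomially on the guarantee of one arbitrary query. For V-optimality in this last setting, the optimal exponent is $1/2$.

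## 1 Introduction

Labels on a network tend to agree across heavy edges. A Gaussian prior expresses this by penalizing the eigenvectors of the graph Laplacian according to their eigenvalues. In the GRF of Zhu et al. (2003), the penalty is linear in the eigenvalue. Other increasing penalties give the spectral kernels of Smola & Kondor (2003), among them diffusion kernels (Kondor & Lafferty, 2002) and graph Matérn kernels (Borovitskiy et al., 2021). A faster-growing penalty describes smoother labels.

When labels are costly, the prior also tells us which ones to request. Ma et al. (2013), and the extended report by Ma, study Σ-optimality, a criterion from active surveying (Garnett et al., 2012), alongside V-optimality (Ji & Han, 2012). They show that both risk reductions are submodular on GRFs, so that greedy selection is near-optimal. They also point out that general Gaussian processes lack this property. Spectral kernels lie between these two classes.

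### 1.1 Problem Being Solved

We fix a spectral prior. Given a graph and a labeling budget, we want a query set whose risk reduction is close to the largest possible. We ask how close any polynomial-time algorithm can come, and how the answer depends on the prior.

### 1.2 Main Contributions and Related Work

#### 1.2.1 Concavity Decides Approximability

For nondecreasing penalties, Σ-optimality can be approximated within a constant exactly when the penalty is concave up to a constant factor, unless P = NP (Theorem 1). Even the penalty $1+\lambda\log(2+\lambda)$ is on the hard side.

The closest earlier work concerns submodularity, mostly for V-optimality. It holds whenever the precision has nonpositive off-diagonal entries (Friedland & Gaubert, 2013; Chen & Wei, 2018). Colbrook (2026) shows that diagonal dominance does not suffice. Jain et al. (2026) characterize the sign patterns that guarantee it, and they bound the submodularity ratio under a dominance margin. A failure of submodularity, however, does not rule out a good approximation.

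As for hardness, exact V-optimal selection is NP-hard on GRFs (Mahalanabis & Štefankovič, 2012). Sparse regression is hard when the covariance and the target are arbitrary (Natarajan, 1995; Das & Kempe, 2008). In our problem the kernel function and the target are fixed, only the graph and budget vary, and every node may be queried. We know of no earlier inapproximability result in this setting.

#### 1.2.2 Matérn Priors Have Two Thresholds

Table 1 summarizes Theorem 2. The constant guarantee is lost as soon as $s>1$. At $s=2$ the optimal exponent jumps from $1/2$ to $1$.

**Table 1:** Approximating Σ-optimal risk reduction on $n$ nodes with precision $(L+\delta I)^s$, $\delta>0$.

| Smoothness | Achievable factor | Method | NP-hard factor |
|---|---|---|---|
| $0<s\le1$ | $e/(e-1)$, from known results | greedy | not studied here |
| $1<s\le2$ | $\frac{e}{e-1}n^{1-1/s}$ | greedy for $s=1$ | $n^{1-1/s-\varepsilon}$, unweighted graphs |
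| $s>2$ | $n$ | any one node | $n^{1-\varepsilon}$, weighted graphs |

A padding argument gives polynomial lower bounds for V-optimality on weighted graphs. These are tight in the exponent when $s>2$ (Theorem 3).

#### 1.2.3 Submodularity Is Rarer than Approximability

Among continuous nondecreasing penalties, Σ-risk reduction is submodular on all weighted graphs exactly for Bernstein functions (Theorem 4). This is a Laplacian counterpart of the theorem of Micchelli & Willoughby (1979) on functions preserving Stieltjes matrices. We include it to show that the boundary in Theorem 1 differs from the boundary of submodularity.

## 2 Approach: Learning Model & Active Learning Objectives

The input is a connected undirected graph on $n$ nodes, with positive rational edge weights $w_{uv}$ and Laplacian $L=\operatorname{diag}(W\mathbf 1)-W$, together with a budget $1\le k\le n$.

A *regularizer* is a nondecreasing function $r:[0,\infty)\to[1,\infty)$ with $r(0)=1$. This normalization does not affect approximation factors. Labels follow $\mathcal N(0,K)$ with $K=r(L)^{-1}$ and are observed without noise. The main examples are

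$$\text{Matérn: } r(\lambda)=(1+\lambda/\delta)^s,\qquad\text{diffusion: } r(\lambda)=e^{\tau\lambda},$$

where $s,\delta,\tau$ are fixed positive rationals. The GRF is the case $s=1$.

Querying a set $S$ lowers the covariance by $K_{:S}K_{SS}^{-1}K_{S:}$. The Σ-risk is the sum of the entries of the remaining covariance, and the V-risk is its trace. Since $K\mathbf 1=\mathbf 1$, the two risk reductions are

$$F(S)=\mathbf 1^TK_{SS}^{-1}\mathbf 1,\qquad F_V(S)=\operatorname{tr}\big(K_{SS}^{-1}(K^2)_{SS}\big).\tag{2.1}$$

The standard formula for minimum-norm interpolation gives

$$F(S)=\min\{g^Tr(L)g:\ g_v=1\text{ for all }v\in S\}.\tag{2.2}$$

Thus $F$ is monotone in $r$, and $|S|\le F(S)\le n$.

An algorithm has *factor* $\gamma$ if it always returns a set of at most $k$ nodes whose risk reduction is at least $1/\gamma$ times the maximum. We call a factor *NP-hard* if a polynomial-time algorithm with that factor would imply P = NP.

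We use the following result of Ma et al. (2013), stated as Theorem 1 and Lemma 2 in Ma's report and based on Nemhauser et al. (1978).

**GRF guarantee.** *If the precision is the identity plus a graph Laplacian, then $F$ is monotone and submodular, and greedy selection has factor $e/(e-1)$.*

Connectivity is not needed here, because $F$ is additive over components.

## 3 Methods

We describe the algorithm first and then state its guarantees and the lower bounds. Proofs are in the appendix.

### 3.1 Algorithm: Greedy Selection on a Substitute GRF

By (2.2), comparable precisions have comparable objectives. We therefore replace the prior with a GRF and optimize that instead.

**Algorithm 1** Greedy selection on a substitute GRF.

1. Choose consecutive powers of two $t_0<\dots<t_h$ such that $[t_0,t_h]$ contains all nonzero eigenvalues of $L$.
2. Compute the least concave majorant on $[0,t_h]$ of the points $(0,1)$ and $(t_j,r(t_j))$. Write it as $\psi(\lambda)=1+\sum_jc_j\min(\lambda,t_j)$ with $c_j\ge0$.
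3. Set $b(\lambda)=1+\sum_jc_j\,t_j\lambda/(t_j+\lambda)$.
4. Return $k$ greedy Σ-optimal queries for the precision $b(L)$.

### 3.2 Theoretical Guarantees and Matching Lower Bounds

Define

$$\kappa(r)=\sup_{0<x\le\omega}\frac{r(\omega)/\omega}{r(x)/x}.$$

It is classical that $\kappa(r)<\infty$ exactly when $r$ is within a constant factor of a concave function. Passing from such a function to a mixture like $b$ is a device of Peetre in interpolation theory (see Bergh & Löfström, 1976).

**Theorem 1** (Dichotomy for Σ-optimality). *Fix a regularizer $r$.*

*(a) If $\kappa(r)<\infty$, Algorithm 1 has factor $7(1+\kappa(r))$. It uses polynomially many arithmetic operations and evaluations of $r$.*

*(b) If $\kappa(r)=\infty$, every constant factor is NP-hard on weighted graphs.*

Part (b) requires neither continuity nor any rate of growth. For specific kernels we obtain the exact exponent.

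**Theorem 2** (Optimal exponents for Σ-optimality). *Fix $\varepsilon>0$.*

*(a) For a Matérn prior with $1<s\le2$, greedy selection on the GRF with precision $I+L/\delta$ has factor $\frac{e}{e-1}n^{1-1/s}$. The factor $n^{1-1/s-\varepsilon}$ is NP-hard, even on unweighted graphs.*

*(b) Suppose that, for some $\sigma>2$, we have $r(\lambda)\ge\lambda^\sigma$ for all large $\lambda$. Then the factor $n^{1-\varepsilon}$ is NP-hard on graphs with weights between $n^{-O(1)}$ and $n^{O(1)}$, while any single query has factor $n$. This covers Matérn priors with $s>2$ and diffusion priors.*

### 3.3 Corollaries on V-Optimality and the Model Class

**Theorem 3** (V-optimality). *Greedy V-optimality has factor $\sqrt n$ for every positive definite covariance. On weighted graphs, the following factors are NP-hard for every $\varepsilon>0$:*

- *$n^{1/2-\varepsilon}$ for Matérn priors with $s>2$ and for diffusion priors;*
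- *$n^{(s-1)/(2s-1)-\varepsilon}$ for Matérn priors with $1<s\le2$.*

A regularizer is a *Bernstein function* if

$$r(\lambda)=1+c\lambda+\int_{(0,\infty)}(1-e^{-t\lambda})\,\nu(dt)$$

for some $c\ge0$ and some positive measure $\nu$. The Matérn regularizers with $s\le1$ are examples.

**Theorem 4** (Submodular priors). *For a continuous regularizer $r$, the function $F$ is submodular on every connected weighted graph if and only if $r$ is a Bernstein function.*

For instance, $r(\lambda)=1+\min(\lambda,1)+\sqrt\lambda$ is concave but is not differentiable at 1. It therefore admits a constant factor without submodularity.

## 4 Hard Instances

Our graphs encode linear equations. Let $P=(p_{vj})$ be a nonnegative $m\times p$ matrix with row sums at most 1, and put $p_{v0}=1-\sum_{j=1}^pp_{vj}$. Row $v$ represents the equation $(PX)_v=1$ in unknowns $X\in\mathbb R^p$.

The *sensor graph* $G(P;\omega,M,N,d)$ has:

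- one *sensor* for each row of $P$;
- a *group* $H_j$ of $M$ nodes for each unknown $X_j$;
- a set $H_0$ of $N$ *hubs*, each with $d$ private leaves attached by edges of weight 1;
- an edge of weight $\omega p_{vj}/|H_j|$ from sensor $v$ to each node of $H_j$, whenever $0\le j\le p$ and $p_{vj}>0$.

Every sensor has weighted degree $\omega$. Write $\bar u_j$ for the mean of a vector $u$ over $H_j$. Then at each sensor $v$,

$$\big((I-L/\omega)u\big)_v=\sum_{j=0}^pp_{vj}\bar u_j.\tag{4.1}$$

## 5 Analysis

### 5.1 Inconsistent Equations Make Good Queries

**Lemma 5.** *Suppose the principal submatrix of $L$ on the non-sensors has norm at most $x\le\omega/2$. Then the spectrum of $L$ lies in $[0,x]\cup[\omega,\omega+x]$. Moreover, if a nonzero vector $z$ is supported on a set $S$ of sensors and $z^TP=0$, then*

$$F(S)\ge\frac14\min\Big\{r(\omega)\frac{(z^T\mathbf 1)^2}{\|z\|^2},\ \eta\Big\},\qquad \eta=\min_{\bar u_0\ge1/2}u^Tr(L)u.$$

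*Always $\eta\ge N/4$. For a Matérn prior with $s\ge1$, also $\eta\ge Nd/(4+4\delta)$.*

A vector $z$ with $z^TP=0$ and $z^T\mathbf 1\ne0$ certifies that the queried equations are inconsistent. Statistically, it combines the queried labels so that the groups cancel and the hubs remain.

### 5.2 Nearly Consistent Equations Make Poor Queries

Let $S$ be any set of at most $k\le N/2$ nodes. Call $X$ *admissible* if $X_j=1$ whenever $S$ contains more than half of $H_j$. Define

$$\operatorname{err}(S,X)=\sum_{\text{sensors }v\in S}\big(1-(PX)_v\big)^2.$$

**Lemma 6.** *Let $d=0$, and let $\Delta\ge1$ bound the column sums of $P$. Assume $M\ge2\Delta$ and $N\ge mM$. Put $x=\omega\Delta/M$ and $Z=p+m+k$. If $X$ is admissible and $\|X\|_\infty\le\Lambda$ with $\Lambda\ge1$, then*

$$F(S)\le9\Lambda^2ZM\,r(x)+r(\omega+x)\Big(2\operatorname{err}(S,X)+\frac{32\Lambda^2\Delta^2Z}{M}\Big).$$

### 5.3 Insights into the Two Thresholds

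Informally, inconsistency is worth $r(\omega)$ and consistency is worth $Mr(x)$, where $M\approx\omega/x$. Their ratio is the quantity in the definition of $\kappa(r)$. This explains the threshold at $s=1$.

A second effect appears at $s>2$. Consider two nodes joined by an edge of large weight $\omega$. The difference of their labels contains a low-frequency signal of order $1/\omega$, while its high-frequency noise has order $\omega^{-s/2}$. For $s>2$ the signal dominates, so the pair measures a derivative. This lets us encode equations without large groups, which removes the loss of the factor $M$.

## 6 Limitations

The lower bounds concern worst-case Gaussian risk reduction with the unnormalized Laplacian and a proper prior. They do not address classification error.

The hard graphs have large weighted degrees. This is necessary for Σ-optimality, since (2.2) gives $|S|\le F(S)\le r(\|L\|)|S|$. Among the lower bounds, only Theorem 2(a) is proved for unweighted graphs. For V-optimality with $1<s\le2$, our upper and lower exponents do not match.

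## 7 Conclusion & Future Work

Unless P = NP, a constant-factor guarantee for Σ-optimality extends to exactly those nondecreasing spectral penalties that are concave up to a constant. For Matérn priors with $s>1$ on weighted graphs, the original greedy algorithm, run on the original GRF, already has the best possible exponent.

Two exponents remain undetermined: that of V-optimality for $1<s\le2$, and that of Σ-optimality on unweighted graphs for $s>2$.

## References

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *JACM*, 1998.

Berg, C., Christensen, J. P. R., and Ressel, P. *Harmonic Analysis on Semigroups*. Springer, 1984.

Bergh, J. and Löfström, J. *Interpolation Spaces*. Springer, 1976.

Borovitskiy, V., Azangulov, I., Terenin, A., Mostowsky, P., Deisenroth, M., and Durrande, N. Matérn Gaussian processes on graphs. In *AISTATS*, 2021.

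Chen, P.-Y. and Wei, D. On the supermodularity of active graph-based semi-supervised learning with Stieltjes matrix regularization. In *ICASSP*, 2018.

Colbrook, M. J. Nyström error beyond M-matrices: A minimal diagonally dominant obstruction. arXiv:2607.19282, 2026.

Das, A. and Kempe, D. Algorithms for subset selection in linear regression. In *STOC*, 2008.

Feige, U. A threshold of ln n for approximating set cover. *JACM*, 1998.

Friedland, S. and Gaubert, S. Submodular spectral functions of principal submatrices of a Hermitian matrix, extensions and applications. *Linear Algebra Appl.*, 2013.

Garey, M. R. and Johnson, D. S. *Computers and Intractability*. Freeman, 1979.

Garnett, R., Krishnamurthy, Y., Xiong, X., Schneider, J., and Mann, R. Bayesian optimal active search and surveying. In *ICML*, 2012.

Jain, S., Seth, A., and Tomar, Y. Signed precision graphs and diminishing returns of Gaussian measurements. arXiv:2612.10331, 2026.

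Ji, M. and Han, J. A variance minimization criterion to active learning on graphs. In *AISTATS*, 2012.

Kondor, R. and Lafferty, J. Diffusion kernels on graphs and other discrete input spaces. In *ICML*, 2002.

Ma, Y. Σ-optimality for active learning on Gaussian random fields. Data Analysis Project report, Carnegie Mellon University.

Ma, Y., Garnett, R., and Schneider, J. Σ-optimality for active learning on Gaussian random fields. In *NIPS*, 2013.

Mahalanabis, S. and Štefankovič, D. Subset selection for Gaussian Markov random fields. arXiv:1209.5991, 2012.

Micchelli, C. A. and Willoughby, R. A. On functions which preserve the class of Stieltjes matrices. *Linear Algebra Appl.*, 1979.

Natarajan, B. K. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 1995.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 1978.

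Raz, R. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

Smola, A. J. and Kondor, R. Kernels and regularization on graphs. In *COLT*, 2003.

Zhu, X., Lafferty, J., and Ghahramani, Z. Combining active learning and semi-supervised learning using Gaussian fields and harmonic functions. In *ICML Workshop on the Continuum from Labeled to Unlabeled Data*, 2003.

## Appendix

## A Proofs

Throughout, $J$ is the all-ones matrix. When the spectrum splits into two bands, $g=g_{\rm lo}+g_{\rm hi}$ denotes the corresponding orthogonal decomposition.

### A.1 The Algorithms

*Proof of Theorem 1(a).* The nonzero eigenvalues lie in $[w_{\min}/n^2,\,2nw_{\max}]$, so polynomially many knots suffice. The majorant $\psi$ is piecewise linear, concave and nondecreasing, with $\psi(0)=1$. It therefore has the form in step 2. Comparing terms gives $\psi/2\le b\le\psi$.

For $\lambda\in[t_j,t_{j+1}]$,

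$$r(\lambda)\le\psi(2t_j)\le2\psi(t_j)\le2\psi(\lambda).$$

The affine function $t\mapsto r(\lambda)(1+\kappa t/\lambda)$ majorizes $r$, by monotonicity for $t\le\lambda$ and by the definition of $\kappa$ for $t\ge\lambda$. Hence $\psi(\lambda)\le(1+\kappa)r(\lambda)$. As $b(0)=r(0)$, we obtain

$$\tfrac14r(L)\preceq b(L)\preceq(1+\kappa)r(L).$$

Each matrix $t_j(t_jI+L)^{-1}$ is symmetric and entrywise nonnegative, with row sums 1. Thus

$$b(L)-I=\sum_jc_jt_j\big(I-t_j(t_jI+L)^{-1}\big)$$

is a Laplacian. The GRF guarantee and (2.2) give the factor $4(1+\kappa)e/(e-1)\le7(1+\kappa)$. □

*Proof of the guarantee in Theorem 2(a).* Put $Q=I+L/\delta$, and write $F_s$ for the objective with precision $Q^s$. Let $g$ attain (2.2) for $F_1(S)$. Truncating entries to $[0,1]$ lowers the energy, so $0\le g\le1$.

The vector $Qg$ vanishes outside $S$. For $v\in S$ it equals $1+\sum_uw_{vu}(1-g_u)/\delta>0$. Therefore

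$$\|Qg\|_2\le\|Qg\|_1=g^TQg=F_1(S).$$

Hölder's inequality in the eigenbasis of $Q$ now yields

$$F_s(S)\le g^TQ^sg\le(g^TQg)^{2-s}(g^TQ^2g)^{s-1}\le F_1(S)^s.$$

Since also $F_s\le n$ and $Q\preceq Q^s$,

$$F_1(S)\le F_s(S)=F_s(S)^{1/s}F_s(S)^{1-1/s}\le n^{1-1/s}F_1(S).$$

Apply the GRF guarantee to $F_1$. □

### A.2 Sensor Graphs

*Proof of Lemma 5.* The sensor block of $L$ is $\omega I$. By interlacing, at least $m$ eigenvalues are at least $\omega$, and at least $n-m$ are at most $x$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks, so $\|L\|\le\omega+x$.

The bound on $F$ is trivial if $z^T\mathbf 1=0$, so scale $z$ to have $z^T\mathbf 1=1$. Let $g$ equal 1 on $S$. On the low band, $I-L/\omega$ has eigenvalues in $[1/2,1]$. Hence $g_{\rm lo}=(I-L/\omega)u$ for some $u$ with $u^Tr(L)u\le4g^Tr(L)g$.

Since $z^TP=0$, we have $\sum_vz_vp_{v0}=1$. Equation (4.1) gives

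$$1=z^Tg=\bar u_0+z^Tg_{\rm hi}.$$

If $\bar u_0\ge1/2$, then $g^Tr(L)g\ge\eta/4$. Otherwise $\|g_{\rm hi}\|\ge1/(2\|z\|)$, and so $g^Tr(L)g\ge r(\omega)/(4\|z\|^2)$.

Finally, $\bar u_0\ge1/2$ implies $\sum_{v\in H_0}u_v^2\ge N/4$, so $\eta\ge N/4$. For a Matérn prior with $s\ge1$ we have $r(L)\succeq I+L/\delta$. In this quadratic form, each leaf $l$ of a hub $v$ contributes

$$u_l^2+(u_v-u_l)^2/\delta\ge u_v^2/(1+\delta).$$

Summing over the leaves gives the last claim. □

**The test vector.** Given $S$ and an admissible $X$, define $u$ as follows.

- On a group $H_j$, set $u=1$ at queried nodes. Give the other nodes a common value such that $\bar u_j=X_j$.
- Set $u=1$ at each hub that is queried or has a queried leaf. Give the other hubs a common value such that $\bar u_0=0$.
- Give each leaf the value of its hub.
- At sensor $v$, set $u_v=(PX)_v$.

Then $u=1$ at every queried non-sensor, and $Lu$ vanishes at sensors and leaves. If $\|X\|_\infty\le\Lambda$ with $\Lambda\ge1$, then

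$$|u|\le3\Lambda\text{ on groups},\quad|u|\le\Lambda\text{ on sensors},\quad|u|\le1\text{ on hubs},\quad\sum_{v\in H_0}u_v^2\le2k.\tag{A.1}$$

*Proof of Lemma 6.* Group nodes have degree at most $x$, and hubs have degree at most $\omega m/N\le x$. The non-sensor block is diagonal, so Lemma 5 applies. By (A.1), the test vector satisfies

$$\|u_{\rm hi}\|^2\le\frac{\|Lu\|^2}{\omega^2}\le pM\Big(\frac{4\Lambda\Delta}{M}\Big)^2+N\Big(\frac{2\Lambda m}{N}\Big)^2\le\frac{16\Lambda^2\Delta^2Z}{M}.$$

Obtain $g$ from $u$ by resetting the queried sensors to 1. Then $g=1$ on $S$, $\|g-u\|^2=\operatorname{err}(S,X)$, and $\|g\|^2\le9\Lambda^2ZM$. In particular, $\|g_{\rm hi}\|^2\le2\operatorname{err}(S,X)+2\|u_{\rm hi}\|^2$. Substitute these bounds into

$$F(S)\le r(x)\|g\|^2+r(\omega+x)\|g_{\rm hi}\|^2.\qquad\square$$

### A.3 Hardness for $1<s\le2$

Both parts of Theorem 2 reduce from Exact Cover by 3-Sets, as does Natarajan's (1995) proof for sparse linear systems. The input is a family of triples in $\{1,\dots,3q\}$. Deciding whether $q$ of them cover all elements is NP-complete (Garey & Johnson, 1979).

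We use one sensor for each triple and one extra sensor $o$, for a total of $m$. The budget is $k=q+1$. We may assume $q\ge2$ and $k\le m$. Call a query set *covering* if it consists of $o$ and an exact cover. If a non-covering set of size at most $k$ contains $o$, then its triples miss some element $j^*$.

*Proof of hardness in Theorem 2(a).* Implied constants depend only on $s$ and $\delta$. Take the equations

$$\frac1{3q}\sum_{j\in T}X_j=1\quad\text{for each triple }T,\qquad\frac1{3q}\sum_{j=1}^{3q}X_j=1\quad\text{for }o.$$

For an integer $M\ge2m$, set

$$\omega=3qM,\qquad N=(3q-3)M,\qquad d=\lceil M^{s-1}\rceil\le M.$$

The sensor graph is connected, all its edges have weight 1, and $n=\Theta(qM^s)$. Its non-sensor block has norm at most $d+1+m\le\omega/2$.

*Covering sets.* Let $z$ be 1 on the triples of the cover and $-1$ on $o$. Then $z^TP=0$ and

$$(z^T\mathbf 1)^2/\|z\|^2=(q-1)^2/(q+1)\ge1/3.$$

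Both $r(\omega)$ and $Nd$ are $\Omega(qM^s)$. Lemma 5 gives $F(S)=\Omega(n)$.

*Non-covering sets.* If $o\notin S$, set every $X_j=q$. If $o\in S$, do the same except that $X_{j^*}=4q-3q^2$. In both cases all queried equations hold and $\|X\|_\infty\le3q^2$. Also $X$ is admissible, since $k\le M/2$.

The test vector $u$ therefore equals 1 on $S$. At the $O(qM)$ non-leaf nodes, $|u|=O(q^2)$ and $|Lu|=O(mq^2)$. The leaves contribute at most $2kd\le2mM$ to $\|u\|^2$ and nothing to $\|Lu\|^2$. Because $s\le2$,

$$F(S)\le\|(I+L/\delta)u\|^2=O(m^7M)=O(m^7n^{1/s}).$$

Take $M=2m^c$ for a sufficiently large constant $c$. For large $m$, the ratio between the two bounds exceeds $n^{1-1/s-\varepsilon}$. An algorithm with that factor must then return a covering set whenever one exists. □

### A.4 Hardness beyond Quadratic Growth

*Proof of Theorem 2(b).* A single query has factor $n$ because $1\le F(S)\le n$ for nonempty $S$.

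For hardness, keep the sensors and budget of Section A.3. Use groups $H_1,\dots,H_{3q}$ of size $M=2m$ and a set $H_0$ of size $N\ge(100m)^2$. There are no leaves, and $n\le2N$. Let $L_0$ be the Laplacian of the following edges:

- from a triple $T$ to each node of $H_j$, for $j\in T$, with weight $1/(3M)$;
- from $o$ to each node of $H_1,\dots,H_{3q}$, with weight $1/(3qM)$;
- from $o$ to each node of $H_0$, with weight $1/N$.

Triples have degree 1, the sensor $o$ has degree 2, and other nodes have degree at most 1. Hence $\|L_0\|\le4$.

Now join every pair of sensors with weight $\omega/m$, where $\omega=N^{\lceil1/(\sigma-2)\rceil}$. Then $\omega\ge N$, and $r(\omega)/\omega^2\ge N$ for large $N$. The resulting Laplacian is $L=L_0+\omega\Pi$, where $\Pi$ projects orthogonally onto the zero-sum vectors supported on sensors.

*The low band.* By Weyl's inequality, exactly $\dim\ker\Pi$ eigenvalues lie in $[0,4]$, and the others are at least $\omega$. Let $\mathcal L$ be the low eigenspace. For $u\in\mathcal L$,

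$$\|\Pi u\|=\|(L-L_0)u\|/\omega\le8\|u\|/\omega.\tag{A.2}$$

Consequently, $I-\Pi$ maps $\mathcal L$ bijectively onto $\ker\Pi$, and $\|u\|\le2\|(I-\Pi)u\|$ on $\mathcal L$.

Put $\Phi=I+(I-L)/\omega$. This maps $\mathcal L$ onto itself, with $\|\Phi u-u\|\le3\|u\|/\omega$ there. Writing $\tilde u$ for the mean of $u$ over the sensors, direct calculation gives

$$(\Phi u)_T=\tilde u+\frac1{3\omega}\sum_{j\in T}\bar u_j,\qquad(\Phi u)_o=\tilde u+\frac1\omega\Big(\frac1{3q}\sum_{j=1}^{3q}\bar u_j+\bar u_0-u_o\Big).\tag{A.3}$$

*Covering sets.* Let $g=1$ on a covering set $S$. Suppose that $\|g\|^2\le N/100$ and $\|g_{\rm hi}\|\le1/(4\omega)$. Write $g_{\rm lo}=\Phi u$ with $u\in\mathcal L$. Then $\|u\|\le\sqrt N/5$, so

$$|\bar u_0|\le\tfrac15,\qquad|u_o-1|\le\|g_{\rm hi}\|+3\|u\|/\omega\le\tfrac15.$$

Let $z$ be 1 at $o$ and $-1/q$ on the triples of the cover. By (A.3),

$$0=z^Tg=(\bar u_0-u_o)/\omega+z^Tg_{\rm hi}.$$

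The first term on the right has absolute value at least $3/(5\omega)$. The second has absolute value at most $\sqrt2/(4\omega)$, which is a contradiction. Hence

$$F(S)\ge\min\Big\{\frac N{100},\frac{r(\omega)}{16\omega^2}\Big\}\ge\frac n{200}.$$

*Non-covering sets.* We construct a short vector in $\mathcal L$ that equals 1 on $S$. Choose $u'\in\mathcal L$ such that $(I-\Pi)u'$ is the indicator of the sensors. If $o\notin S$, put $g=\Phi u'$.

If $o\in S$, also choose $u''\in\mathcal L$ with $(I-\Pi)u''=3q\,\mathbf 1_{H_{j^*}}$. By (A.2),

$$|u'_o-1|\le16\sqrt m/\omega\le\tfrac12,\qquad|u''_o|\le48q\sqrt M/\omega\le\tfrac12.$$

Put $t=u'_o/(1-u''_o)$, so that $|t|\le3$, and let $g=\Phi(u'+tu'')$.

In both cases, (A.3) shows that $g$ equals exactly 1 at every queried sensor. Moreover, $g\in\mathcal L$ and $\|g\|^2=O(m^3)$.

It remains to correct the queried non-sensors. At most half of each $H_j$, including $H_0$, is queried. On each $H_j$, add the vector that equals $1-g$ at queried nodes, is constant at the other nodes, and sums to zero. These corrections have total squared norm at most $2\sum_{v\in S}(1-g_v)^2=O(m^3)$.

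The nodes of $H_j$ are mutually nonadjacent and have identical weighted neighborhoods. Thus each nonzero correction is an eigenvector of $L$ whose eigenvalue is their common degree, which is at most 1. The corrected vector stays in $\mathcal L$, and

$$F(S)\le r(4)\cdot O(m^3).$$

Taking $N$ to be a sufficiently large fixed power of $100m$ makes the gap exceed $n^{1-\varepsilon}$. □

### A.5 Hardness for Every Regularizer with $\kappa(r)=\infty$

Now $r$ may depart from concavity arbitrarily slowly, so we cannot afford a loss polynomial in $m$. We use a system with bounded column sums and keep $\omega$ and $M$ constant. The first step chooses these constants by an argument in the style of Borel's growth lemma.

**Lemma 7.** *Suppose $\kappa(r)=\infty$. For all integers $\Delta\ge1$ and $\Gamma\ge4\Delta$, there are a rational $\omega>0$ and an integer $M\ge\Gamma$ such that $x=\omega\Delta/M$ satisfies*

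$$r(\omega)\ge\Gamma M\,r(x),\qquad r(\omega+x)\le2r(\omega).$$

*Proof.* Choose $0<x_*\le\omega_0$ with $r(\omega_0)/r(x_*)>2\Gamma^2\omega_0/x_*$. By increasing $\omega_0$ slightly, we may take it rational. Let $M_0=\lceil\Gamma\omega_0/x_*\rceil$, so that $r(\omega_0)\ge\Gamma M_0r(x_*)$.

Define $M_i=2^iM_0$ and $\omega_{i+1}=\omega_i(1+\Delta/M_i)$. Then $\omega_i\le\omega_0e^{2\Delta/M_0}\le2\omega_0$, and hence $\omega_i\Delta/M_i\le x_*$.

Since $r(2\omega_0)$ is finite, there is a first index $i$ with $r(\omega_{i+1})\le2r(\omega_i)$. For this index, $r(\omega_i)\ge2^ir(\omega_0)\ge\Gamma M_ir(x_*)$. Take $\omega=\omega_i$ and $M=M_i$. □

A *Label Cover* instance is a biregular bipartite graph with sides $A$ and $B$, an alphabet for each side, and a map $\pi_{ab}$ from the first alphabet to the second for each edge $ab$. A labeling satisfies $ab$ if $\pi_{ab}$ sends the label of $a$ to that of $b$. We use the following theorem (Arora et al., 1998; Raz, 1998; in the regular form of Feige, 1998).

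*For every $\epsilon_0>0$, it is NP-hard to distinguish satisfiable instances from instances in which no labeling satisfies more than an $\epsilon_0$ fraction of the edges. The alphabet sizes and the degrees $d_A,d_B$ are constants, and $d_B$ may be taken larger than any prescribed constant.*

*Proof of Theorem 1(b).* Fix a large integer $D$, and take $\epsilon_0=D^{-7}$ and $d_B>D$.

**Step 1: the equations.** In the manner of Feige's multi-prover system, let a *test* be a node $b\in B$ together with $D$ of its neighbors, called its members. Every $a\in A$ belongs to the same number $t=d_A\binom{d_B-1}{D-1}\ge D$ of tests, so there are $t|A|/D$ tests. For a test $T$ based at $b$, write $\pi_{aT}=\pi_{ab}$. Put $h=\lceil t/D\rceil\le2t/D$.

Let $\alpha$ and $\beta$ range over the two alphabets. The unknowns are $X_a$, $X_{T,\beta}$, and the *private* unknowns $X_{a,\alpha,i}$ for $1\le i\le h$. There are three types of equations:

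$$\begin{aligned}
\text{anchors:}&\quad\tfrac12X_a=1,\\
\text{pins:}&\quad X_{T,\beta}=1,\qquad X_{a,\alpha,i}=1,\\
\text{link }(a,\alpha)\text{:}&\quad\frac13\Big(X_a+\frac1t\sum_{T\ni a}X_{T,\pi_{aT}(\alpha)}+\frac1h\sum_{i=1}^hX_{a,\alpha,i}\Big)=1.
\end{aligned}$$

Discard any $X_{T,\beta}$ that occurs in no link, together with its pin. This makes the sensor graph connected. The budget is

$$k=t|A|/D+(h+2)|A|\le4h|A|\le8t|A|/D.$$

The column sums are bounded by an integer constant $\Delta$, and $Z=p+m+k=O(|A|)$. Here and below, implied constants depend only on $D$.

**Step 2: satisfiable instances.** Given a satisfying labeling, select all anchors, together with the links and pins indexed by its labels. For a test, use the label of its base node. This selects exactly $k$ equations.

Let $z$ equal 2 on anchors, $-3$ on selected links, $D/t$ on selected test pins, and $1/h$ on selected private pins. Every unknown cancels, because all $D$ members of a test project to the same label. Thus

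$$z^TP=0,\qquad z^T\mathbf 1=|A|,\qquad\|z\|^2\le15|A|.\tag{A.4}$$

**Step 3: instances of value at most $\epsilon_0$.** For any set $S$ of at most $k$ equations, we construct $X$ with

$$\|X\|_\infty\le h+1,\qquad\operatorname{err}(S,X)\le4D^{-2/3}|A|.\tag{A.5}$$

The *list* of $a$ consists of those $\alpha$ for which $S$ contains the link $(a,\alpha)$ and all its $h$ private pins. The total list size is at most $k/h\le4|A|$. Call $a$ *heavy* if its list has more than $D^2$ labels. At most a $4/D^2$ fraction of $A$ is heavy.

A member $a$ of $T$ *claims* the unknowns $X_{T,\pi_{aT}(\alpha)}$ for $\alpha$ in its list. Call a test *dirty* if it has a heavy member or if two members claim the same unknown.

To bound the number of dirty tests, choose $b$ and two distinct neighbors uniformly at random. Let $\rho$ be the probability that neither neighbor is heavy and their projected lists intersect. Label each non-heavy $a$ independently and uniformly from its list when that list is nonempty, and label the rest of $A$ arbitrarily. Let each $b$ copy the projected label of a random neighbor. The expected satisfied fraction is at least $(1-1/d_B)\rho/D^4$, so $\rho\le2D^4\epsilon_0$. The fraction of dirty tests is therefore at most

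$$\frac4D+\binom D2\,2D^4\epsilon_0\le\frac5D.$$

Call an incidence $(a,T)$ *spoiled* if $T$ is dirty, or if $a$ claims an unknown at $T$ whose pin is in $S$. At a test that is not dirty, each pin spoils at most one incidence. The number of spoiled incidences is thus at most $5t|A|/D+k\le13t|A|/D$.

Call $a$ *bad* if more than $tD^{-1/3}$ of its incidences are spoiled, and *good* otherwise. At most $13D^{-2/3}|A|$ nodes are bad.

Start with every unknown equal to 1. For each good $a$, set $X_a=2$, and set to 0 every unknown that $a$ claims through an unspoiled incidence. We now check the selected equations.

- All pins hold.
- Anchors of good nodes hold. An anchor of a bad node has residual $1/2$.
- If $a$ is bad, every link in its list holds. Indeed, its claimed unknowns either belong to dirty tests or are claimed by no other node, so they remain 1.
- If $a$ is good, every link in its list has residual at most $D^{-1/3}/3$ in absolute value.
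- Any other selected link has a private unknown whose pin is not selected. Changing that unknown by at most $h$ satisfies the link and affects no other selected equation.

The total squared error is at most $(13/4+4/9)D^{-2/3}|A|$. This proves (A.5).

**Step 4: the graph.** Choose $\omega$ and $M$ by Lemma 7, with a large constant $\Gamma$. Form the sensor graph with $d=0$ and

$$N=mM+2k+\lceil r(\omega)\rceil|A|.$$

Since $\omega$, $M$ and $\lceil r(\omega)\rceil$ are constants, this takes polynomial time. The non-sensor block is diagonal with entries at most $\omega\Delta/M\le\omega/2$. For a satisfiable instance, (A.4) and Lemma 5 give

$$\max_{|S|\le k}F(S)\ge r(\omega)|A|/60.$$

Conversely, let $S$ be any set of at most $k$ nodes whose sensors admit an $X$ satisfying (A.5). Put $\Lambda=h+1$. To make $X$ admissible, reset at most $2k/M$ coordinates to 1. The change in $PX$ has $\ell_1$ norm at most $4k\Delta\Lambda/M$ and entries of absolute value at most $2\Lambda$. The new error is therefore at most $8D^{-2/3}|A|+O(|A|/M)$. Lemmas 6 and 7 yield

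$$F(S)\le r(\omega)|A|\big(32D^{-2/3}+O(1/\Gamma)\big)\le33D^{-2/3}r(\omega)|A|,$$

once $\Gamma$ is large enough in terms of $D$.

Suppose an algorithm has factor less than $D^{2/3}/1980$. Apply the polynomial-time construction of Step 3 to its output and check (A.5). The check succeeds on every instance of value at most $\epsilon_0$. By the last two displays, it fails on every satisfiable instance. Since $D$ is arbitrary, every constant factor is NP-hard. □

### A.6 V-Optimality

*Proof of Theorem 3.* The upper bound is an elementary trace estimate. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$. Let $C$ be the predictive covariance after $i$ queries, padded with zeros. Since $K-C$ is positive semidefinite of rank $i$, we have $\|C\|\ge\lambda_{i+1}$. The next greedy gain is

$$\max_{v:\,C_{vv}>0}\frac{(C^2)_{vv}}{C_{vv}}\ge\frac{\operatorname{tr}C^2}{\operatorname{tr}C}\ge\frac{\|C\|_F}{\sqrt n}\ge\frac{\lambda_{i+1}}{\sqrt n}.$$

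Any $k$ queries remove a positive semidefinite matrix of rank at most $k$ that is dominated by $K$. Its trace is at most $\lambda_1+\dots+\lambda_k$. This proves the factor $\sqrt n$.

For hardness, take an instance from Section A.3 or A.4 with $n_0$ nodes. Put $\theta=1-1/s$ in the first case and $\theta=1$ in the second. Covering sets have $F=\Omega(n_0)$, and non-covering sets have $F=O(m^7n_0^{1-\theta})$.

Add isolated nodes to reach $n=\Theta(n_0^{1+\theta})$. Denote the resulting Laplacian, covariance and objective by $\tilde L$, $\tilde K$ and $\tilde F$. Each queried new node adds 1 to the objective, so the same two bounds hold for $\tilde F$. For an integer $a\ge2$, define a connected weighted graph by

$$\begin{aligned}
\text{Matérn:}&\quad L'=a\tilde L+(a-1)\delta\,(I-J/n),&&\zeta=a^s,\\
\text{diffusion:}&\quad L'=\tilde L+a\,(I-J/n),&&\zeta=e^{\tau a}.
\end{aligned}$$

Choose $a$ so that $\zeta=\Theta(n_0^\theta)$. Checking separately on $\mathbf 1$ and $\mathbf 1^\perp$ shows that the new covariance is

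$$K'=\tilde K/\zeta+(1-1/\zeta)J/n.$$

For nonempty $S$, the Sherman–Morrison formula and (2.1) give

$$\frac1{F'(S)}=\frac1{\zeta\tilde F(S)}+\frac{1-1/\zeta}{n}.$$

The eigenvalues of $K'$ on $\mathbf 1^\perp$ are at most $1/\zeta$. Hence $J/n\preceq(K')^2\preceq J/n+K'/\zeta$, and (2.1) implies

$$F'(S)/n\le F'_V(S)\le F'(S)/n+k/\zeta.$$

Thus covering sets have $F'_V=\Omega(1)$, while non-covering sets have $F'_V=O(m^7n_0^{-\theta})$. The gap is $\Omega(n^{\theta/(1+\theta)}/m^7)$. We may take $n_0$ larger than any fixed power of $m$, and substituting the two values of $\theta$ gives the stated factors. □

### A.7 Submodular Priors

*Proof of Theorem 4.* For $t>0$, the matrix $e^{-tL}$ is symmetric and stochastic. If $r$ is a Bernstein function, then $r(L)-I$ is therefore a Laplacian, and the GRF guarantee applies.

Conversely, suppose $F$ is always submodular. By continuity, this also holds for real edge weights. We first show that $r(L)_{uv}\le0$ for $u\ne v$.

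If not, continuity gives a $t\in(0,1]$ for which $c=r(tL)_{uv}$ lies in $(0,1)$. Let $\alpha,\beta\ge1$ be the diagonal entries of $r(tL)$ at $u$ and $v$. With all other nodes labeled, submodularity requires

$$\frac{\alpha+\beta-2c}{\alpha\beta-c^2}\ge\frac1\alpha+\frac1\beta.$$

For $c>0$, this is equivalent to $c\ge2\alpha\beta/(\alpha+\beta)$. The right side is at least 1, which is a contradiction.

Now fix $a,h_1,\dots,h_m>0$. Let $L_0$ be the Laplacian of disjoint copies of the $m$-dimensional cube, with weight $h_i/2$ in direction $i$ and $n$ nodes in total. Put $L=L_0+a(I-J/n)$. Then

$$r(L)=r(aI+L_0)+(1-r(a))J/n.$$

Diagonalize a cube by its characters, evaluate this matrix at two antipodal nodes, and let the number of copies tend to infinity. We obtain

$$\sum_{T\subseteq\{1,\dots,m\}}(-1)^{|T|}\,r\Big(a+\sum_{i\in T}h_i\Big)\le0\qquad(m\ge1).$$

By continuity, the same holds when some of $a,h_1,\dots,h_m$ vanish. These inequalities say that $r$ is completely alternating. A continuous, nonnegative, completely alternating function on $[0,\infty)$ is a Bernstein function (Berg et al., 1984, Chapter 4). □
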